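# A Short Convergence Proof for Enhanced Exploration Least-Squares Optimal Stopping

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter gives a short proof of the contraction and convergence theorems of Forootani, Tipaldi, Iervolino and Dey for finite-state discounted optimal stopping. The assumptions are theirs: linearly independent features, an irreducible exploration chain, exploration probabilities below $1-\alpha^2$ for discount factor $\alpha$, and sample frequencies that converge to their nominal values. The least-squares update is written as a fixed truncation followed by an affine map with convergent coefficients. Continuity of one matrix norm then replaces the analysis of sampled operators in sample-dependent norms. The limit solves the projected equation for the continuation cost. A two-state example shows that the original statement must be read in this way, and that it can fail if samples at stopping states are discarded.**

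***Index Terms*—Optimal stopping, least-squares policy evaluation, off-policy sampling, almost sure convergence.**

## I. Introduction

In an optimal stopping problem, one observes a Markov chain and chooses when to exchange a stream of running costs for a terminal cost. When there are too many states for exact Dynamic Programming (DP), a common remedy is to fit a linear combination of features to simulated transitions. Tsitsiklis and Van Roy [1] did this by stochastic approximation. Yu and Bertsekas [2] did it by an iteration of Least-Squares Policy Evaluation (LSPE) type.

Sampling along the chain itself gives little weight to rare states, which motivates mixing it with an exploration chain [3]. Forootani *et al.* [4] apply this idea to optimal stopping. They show that the DP operator remains a contraction [4, Th. 1], and their main result is the almost sure convergence of the resulting LSPE iteration [4, Th. 2]. The analyses of optimal stopping in [5], [6] concern stochastic approximation recursions rather than this iteration.

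The convergence proof in [4] follows [2], the closest earlier work. Its central step is that the sampled projected operator is eventually a contraction [4, Lemma 3], for which the reader is referred to an extension of the proof of [2, Lemma 2]. That argument treats the sampled projection and the sampled DP operator separately. It therefore needs an empirical transition matrix, a new weighted norm at every iteration, and estimates for passing between these norms and the limiting one.

This letter removes that step. The samples enter the update only through a vector and a matrix, while the nonlinearity does not depend on the samples. The matrix converges to one of norm less than one, and nothing else about it is needed. The contributions are: (i) a self-contained proof of both theorems of [4] in a single norm, see Sections III–V; (ii) by the same argument, convergence of a second iteration, which covers the other projected equation appearing in [4], see Section V; (iii) an example showing that the two equations must be distinguished, see Section VI. Section II fixes the notation, and Section VII concludes.

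Several ingredients are borrowed. Lemma 1 is the known estimate of [3], [4]. The non-expansiveness of the minimum and the Pythagorean error bound are used in [1], and the error recursion in Lemma 2 is the standard one used in [2], [4]. Passing to the limit in the coefficient matrices is how linear LSPE is analysed in [7]. Optimal stopping is viewed as an equation of the form $x=b+Af(x)$ in [8]. The simplification consists in combining these last two ideas.

## II. The Stopping Problem and Its Two Operators

Let $P=(p_{ij})$ be a transition probability matrix on $\{1,\dots,n\}$. Let $g,G\in\mathbb R^n_+$ be the continuation and termination costs, and let $0<\alpha<1$. With the minimum taken componentwise, define on $\mathbb R^n$

$$M(J)=\min\{G,J\},$$

$$\mathcal TJ=M(g+\alpha PJ),\qquad \mathcal HJ=g+\alpha PM(J).\tag{1}$$

The optimal cost $J^*$ is the fixed point of $\mathcal T$ [1]. The optimal continuation cost $C^*=g+\alpha PJ^*$ satisfies $M(C^*)=J^*$, so it is a fixed point of $\mathcal H$.

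Costs are approximated by vectors $\Phi r$, where $r\in\mathbb R^m$ and the feature matrix $\Phi\in\mathbb R^{n\times m}$ has rows $\phi(i)'$. A prime denotes transposition.

## III. Enhanced Exploration for Markov Chains

The exploration chain has transition matrix

$$\bar P=(I-\mathcal B)P+\mathcal BQ,\tag{2}$$

where $Q$ is a transition probability matrix and $\mathcal B=\operatorname{diag}(\beta_1,\dots,\beta_n)$ with $0\le\beta_i<1$. Put

$$\beta=\max_i\beta_i,\qquad\bar\alpha=\alpha/\sqrt{1-\beta}.$$

The following hypotheses are those of [4].

*Assumption 1:* The matrix $\bar P$ is irreducible, $\Phi$ has rank $m$, and $\beta<1-\alpha^2$, i.e., $\bar\alpha<1$.

Let $\bar\xi$ be the steady-state distribution of $\bar P$, whose components are positive, and let $\bar\Xi=\operatorname{diag}(\bar\xi)$. Throughout,

$$\|J\|^2=\sum_i\bar\xi_iJ(i)^2,$$

and $n\times n$ matrices carry the induced norm. Two maps are non-expansive in this norm. One is the orthogonal projection onto the range of $\Phi$,

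$$\bar\Pi=\Phi(\Phi'\bar\Xi\Phi)^{-1}\Phi'\bar\Xi.\tag{3}$$

The other is $M$, because $|\min\{c,u\}-\min\{c,v\}|\le|u-v|$ for real $c,u,v$.

*Lemma 1:* If $\bar P$ is irreducible, then $\|\alpha P\|\le\bar\alpha$.

*Proof:* By (2), $p_{ij}\le\bar p_{ij}/(1-\beta)$. Jensen's inequality and $\bar\xi'\bar P=\bar\xi'$ give

$$\|PJ\|^2\le\sum_{i,j}\bar\xi_ip_{ij}J(j)^2\le\frac1{1-\beta}\sum_{i,j}\bar\xi_i\bar p_{ij}J(j)^2=\frac{\|J\|^2}{1-\beta}.\qquad\blacksquare$$

## IV. Contraction of the Stopping Operators

The next two statements contain [4, Th. 1 and Corollary 1].

*Theorem 1:* Under Assumption 1, the operators $\mathcal T$, $\mathcal H$, $\bar\Pi\mathcal T$ and $\bar\Pi\mathcal H$ are contractions on $\mathbb R^n$ with modulus at most $\bar\alpha$.

*Proof:* Each is a composition of one factor $\alpha P$ with non-expansive maps, namely $M$, translation by $g$, and possibly $\bar\Pi$. Apply Lemma 1. ■

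By Banach's fixed point theorem and the rank assumption, there are unique $r_{\mathcal T},r_{\mathcal H}\in\mathbb R^m$ such that

$$\Phi r_{\mathcal T}=\bar\Pi\mathcal T(\Phi r_{\mathcal T}),\qquad\Phi r_{\mathcal H}=\bar\Pi\mathcal H(\Phi r_{\mathcal H}).\tag{4}$$

*Corollary 1:* Under Assumption 1,

$$\|J^*-\Phi r_{\mathcal T}\|\le\frac{\|J^*-\bar\Pi J^*\|}{\sqrt{1-\bar\alpha^2}},\qquad\|C^*-\Phi r_{\mathcal H}\|\le\frac{\|C^*-\bar\Pi C^*\|}{\sqrt{1-\bar\alpha^2}}.$$

*Proof:* By Pythagoras' theorem, (4) and Theorem 1,

$$\begin{aligned}\|J^*-\Phi r_{\mathcal T}\|^2&=\|J^*-\bar\Pi J^*\|^2+\|\bar\Pi\mathcal TJ^*-\bar\Pi\mathcal T(\Phi r_{\mathcal T})\|^2\\&\le\|J^*-\bar\Pi J^*\|^2+\bar\alpha^2\|J^*-\Phi r_{\mathcal T}\|^2.\end{aligned}$$

Rearranging gives the first bound. Replacing $\mathcal T,J^*$ by $\mathcal H,C^*$ gives the second. ■

## V. The LSPE Based Algorithm

States $i_0,i_1,\dots$ are drawn independently from $\bar\xi$, or along a trajectory of $\bar P$. Given $i_t$, a successor $j_t$ is drawn from row $i_t$ of $P$, independently of the past. Starting from any $r_0$, the algorithm computes

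$$r_{k+1}\in\arg\min_{r\in\mathbb R^m}\sum_{t=0}^k\Big(\phi(i_t)'r-g(i_t)-\alpha\min\{G(j_t),\phi(j_t)'r_k\}\Big)^2.\tag{5}$$

This is iteration (22) of [4]. If the minimiser is not unique, any one may be chosen.

Let $W_k$ be the $n\times n$ matrix whose $(i,j)$ entry is the fraction of times $t\in\{0,\dots,k\}$ with $(i_t,j_t)=(i,j)$. Let $D_k$ be the diagonal matrix of its row sums. With probability 1,

$$D_k\to\bar\Xi,\qquad W_k\to\bar\Xi P.\tag{6}$$

Indeed, state $i$ has limiting frequency $\bar\xi_i>0$, by the strong law of large numbers or the ergodic theorem for finite irreducible chains. The successors drawn at the visits to $i$ are independent with common law $(p_{ij})_j$, so a limiting fraction $p_{ij}$ of them equal $j$.

Property (6) is the frequency convergence used in [4, Sec. V-A]. The rest of the argument is deterministic.

### A. Convergence Analysis

*Lemma 2:* Let $b_k\to b$ in $\mathbb R^n$ and $A_k\to A$ in $\mathbb R^{n\times n}$, with $\|A\|<1$. If

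$$x_{k+1}=b_k+A_kM(x_k)$$

for all large $k$, then $x_k$ converges to the unique solution of $x=b+AM(x)$.

*Proof:* The solution $x$ exists and is unique by Banach's theorem. Subtracting,

$$x_{k+1}-x=A_k\big(M(x_k)-M(x)\big)+w_k,$$

where $w_k=b_k-b+(A_k-A)M(x)\to0$. Fix $\rho\in(\|A\|,1)$ and $\epsilon>0$. For all large $k$ we have $\|A_k\|\le\rho$ and $\|w_k\|\le(1-\rho)\epsilon$, hence

$$\|x_{k+1}-x\|-\epsilon\le\rho\big(\|x_k-x\|-\epsilon\big).$$

Iterating gives $\limsup_k\|x_k-x\|\le\epsilon$, and $\epsilon$ is arbitrary. ■

*Theorem 2:* Under Assumption 1, the iterates (5) converge to $r_{\mathcal H}$ for every $r_0$ and every sample sequence satisfying (6). In particular, $r_k\to r_{\mathcal H}$ with probability 1.

*Proof:* The normal equations of (5), divided by $k+1$, are

$$\Phi'D_k\Phi\,r_{k+1}=\Phi'\big(D_kg+\alpha W_kM(\Phi r_k)\big).$$

Since $\Phi'D_k\Phi$ tends to the invertible matrix $\Phi'\bar\Xi\Phi$, the matrix $L_k=\Phi(\Phi'D_k\Phi)^{-1}\Phi'$ exists for all large $k$, and then

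$$\Phi r_{k+1}=L_kD_kg+\alpha L_kW_k\,M(\Phi r_k).\tag{7}$$

By (3) and (6), $L_kD_k\to\bar\Pi$ and $L_kW_k\to\bar\Pi P$. By Lemma 1, $\|\alpha\bar\Pi P\|\le\bar\alpha<1$. Lemma 2 now shows that $\Phi r_k$ converges to the solution of

$$x=\bar\Pi g+\alpha\bar\Pi PM(x),$$

which is $\Phi r_{\mathcal H}$. Since $\Phi$ has rank $m$, $r_k\to r_{\mathcal H}$. ■

The eventual contraction property [4, Lemma 3] is a by-product. The update map in (7) has Lipschitz constant at most $\|\alpha L_kW_k\|$, and this number tends to $\|\alpha\bar\Pi P\|\le\bar\alpha$. The $n\times n$ matrices serve only in the proof and need not be stored.

### B. Identification of the Limit

Theorem 2 is [4, Th. 2] with two points made explicit.

First, [4] does not distinguish the two equations in (4). Its equation (19) names the limit through $\mathcal T$. However, its displayed exact iteration (21) applies $\bar\Pi\mathcal H$, and its sampled operator (26) converges to $\mathcal H$. The limit that its argument yields is therefore $r_{\mathcal H}$.

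Second, the text after [4, eq. (22)] suggests discarding transitions at which the stopping decision is taken. This can destroy (6), on which the proof in [4] relies. Iteration (5) keeps all transitions.

Section VI shows that the theorem becomes false if $r_{\mathcal H}$ is replaced by $r_{\mathcal T}$, or if such transitions are discarded. If $r_{\mathcal T}$ is wanted, it suffices to average over successors before taking the minimum. For each visited state $i$, let $\hat P_k(i,j)=W_k(i,j)/D_k(i,i)$, and let the other rows of $\hat P_k$ be zero. From any $s_0\in\mathbb R^m$, set

$$y_k=g+\alpha\hat P_k\Phi s_k,\qquad s_{k+1}\in\arg\min_{s\in\mathbb R^m}\sum_{t=0}^k\Big(\phi(i_t)'s-\min\{G(i_t),y_k(i_t)\}\Big)^2.\tag{8}$$

*Corollary 2:* Under Assumption 1 and (6), the iterates (8) satisfy $s_k\to r_{\mathcal T}$.

*Proof:* For large $k$, the normal equations give $\Phi s_{k+1}=L_kD_kM(y_k)$. Hence

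$$y_{k+1}=g+\alpha\hat P_{k+1}L_kD_k\,M(y_k).$$

The coefficient matrix tends to $\alpha P\bar\Pi$, whose norm is at most $\bar\alpha$. By Lemma 2, $y_k\to y$, where $y=g+\alpha P\bar\Pi M(y)$. Thus $\Phi s_k\to J:=\bar\Pi M(y)$ and $y=g+\alpha PJ$. It follows that $J=\bar\Pi\mathcal TJ$, so $J=\Phi r_{\mathcal T}$ and $s_k\to r_{\mathcal T}$. ■

## VI. An Illustrative Example

Take two states and one constant feature, with

$$\Phi=[1\ \ 1]',\quad p_{ij}=\tfrac12,\quad\mathcal B=0,\quad\alpha=\tfrac12,\quad g=[5\ \ 2]',\quad G=[1\ \ 10]'.$$

Assumption 1 holds, and $\bar\Pi$ averages the two components. For $1\le r\le10$,

$$\bar\Pi\mathcal T(\Phi r)=\frac{6+r}{4}\,\Phi,\qquad\bar\Pi\mathcal H(\Phi r)=\frac{15+r}{4}\,\Phi.$$

Hence $r_{\mathcal T}=2$ and $r_{\mathcal H}=5$. By Theorem 2, iteration (5) converges almost surely to $5$, and so not to $r_{\mathcal T}$.

Now start from $r_0=2$, and discard and redraw a transition whenever its initial state $i$ satisfies $\phi(i)'r_k\ge G(i)$. While $1\le r_k\le4$, exactly the transitions from state 1 are discarded. This is also the only state at which stopping is optimal. Let $a_k$ be the fraction of retained transitions that end in state 1. Then

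$$r_{k+1}=2+\tfrac12\big(a_k+(1-a_k)r_k\big),$$

so $r_k$ stays in $[1,4]$, and $a_k\to\frac12$ almost surely. Lemma 2, with $x_k=\Phi r_k$, $b_k=2\Phi$ and $A_k=\frac12\Phi\,[a_k\ \ \ 1-a_k]\to\frac12P$, gives $r_k\to3$. The discarding rule thus defines a different algorithm, whose limit here solves neither equation in (4).

## VII. Conclusion

Under Assumption 1 and the frequency condition (6), convergence of the enhanced exploration LSPE iteration follows from its normal equations, the bound $\|\alpha P\|\le\bar\alpha$, and one elementary recursion. The proof of Theorem 2 needs no sample-dependent norm, no empirical transition matrix, and no non-expansiveness property of sampled projections. The limit solves the projected equation for the continuation cost. Averaging before taking the minimum gives an iteration that solves the projected equation for the optimal cost, and the same lemma proves its convergence.
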